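# The Distance–Reciprocity Game in Worlds without a Single Dimension — When Diverse Tradeoffs Yield Navigability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Chen explain navigable small worlds by a game in which each node selects the exponent of its link distribution, balancing distance against reciprocity. In the nontrivial pure equilibrium on a grid, every node selects the dimension, whatever weight $\theta\in(0,1)$ it gives to distance. We ask what happens when the dimension changes with scale, so that no common exponent need be navigable.

We cap the exponents, allow mixed strategies, and study *active* equilibria, in which some node uses positive exponents with probability at least one half. Consider a graph of diameter $n$, with at least $n^{1+\varepsilon}$ nodes, whose growth dimension lies between one and two at every place and scale. Draw the weights independently from a density bounded below. With high probability active equilibria exist, and in all of them a node of weight $\theta$ maximizes its link probability at distance $n^\theta$, up to a polylogarithmic factor. Consequently, if any assignment of exponents permits polylogarithmic decentralized routing, so does every active equilibrium. If balls of equal radius have comparable sizes, greedy routing in these equilibria is within a polylogarithmic factor of the best decentralized routing under the best assignment. Without the bound on the number of nodes, this factor is $2^{O(\sqrt{\log n\log\log n})}$, which is tight for fine strategy sets. A gap in the weights, or a slightly wider range of dimensions, can cause a polynomial loss.

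## 1. Introduction

Milgram's letter-forwarding experiment [15] suggested that people can find short chains of acquaintances with only local knowledge. Kleinberg [11] modeled this ability on a $k$-dimensional grid, where a node links to a node at distance $d$ with probability proportional to $d^{-r}$. Decentralized routing takes polylogarithmic time when $r=k$, and polynomial time for every other fixed $r$.

Yang and Chen [18] proposed a reason why people would choose this exponent. In their *Distance-Reciprocity Balanced (DRB) game*, node $u$ selects its own exponent. Its payoff is its mean link length, raised to a personal power $\alpha_u$, times the probability that its link is returned. On a large grid the only pure equilibria are $\mathbf r\equiv0$ and $\mathbf r\equiv k$, for any constants $\alpha_u$. They note that most of their analysis extends to spaces with a single fractional dimension, and they leave the theory of non-uniform populations open.

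A population need not have a single dimension. An $n\times\sqrt n$ torus is two-dimensional below distance $\sqrt n$ and one-dimensional above it, and no common exponent makes it navigable. This raises our question: *when navigability requires different people to use different exponents, does the balance between distance and reciprocity divide the work correctly?*

In this paper we show that the answer depends on the parameters $\alpha_u$, which have no effect on the grid. We call $\theta_u=\alpha_u/(1+\alpha_u)$ the *taste* of $u$. We consider *active* equilibria, a class of mixed equilibria that contains every pure equilibrium except $\mathbf r\equiv0$.

We first describe these equilibria (Section 3). Suppose that every neighborhood contains a diverse set of tastes, and that the dimension stays in a window of width one, such as $[1,2]$. Then $u$ approximately maximizes its probability of linking to a given node at distance $n^{\theta_u}$. The reason is that mean link length measures the link probability at distance $n$, while reciprocity measures it at distance $1$. For a power law, the weighted geometric mean of these two probabilities is the link probability at distance $n^{\theta_u}$.

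Next we compare the equilibria with a planner who assigns all exponents so as to minimize delivery time (Section 4). Under the same assumptions and a mild lower bound on the population size, the equilibria are navigable whenever the planner's network is, even if growth varies from place to place. If growth is the same everywhere, greedy routing is nearly optimal, even when the optimum is polynomial. A planner could achieve such guarantees by randomizing the exponents blindly. What must be shown is that selfish choice, which on the grid discards all exponents but one, keeps those that routing needs.

Finally, we show that it does not always keep them (Section 5). Let tastes be drawn from any fixed law of full support. Active equilibria on the $n\times n^{1/2}\times n^{1/5}$ torus are navigable. On the $n\times n^{1/2}\times n^{1/3}$ torus none is, although a planner can make both navigable.

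In summary, we (a) describe all active equilibria on non-uniform graphs of bounded growth when tastes are diverse; (b) bound their routing cost when the dimension stays in a window of width one; and (c) show that neither diversity nor the window can be dropped, with a criterion for rectangular tori.

**Additional related work.** Prescribed link distributions make many non-uniform spaces navigable [7, 12, 14, 17]. Gila et al. [9] study routing on graphs with a single, possibly fractional, dimension. Campuzano et al. [6] simulate lattices stretched by a constant factor, which leaves the dimension unchanged. Achlioptas and Siminelakis [1] obtain navigability for random graphs under a suitable cost budget. The links in these works are not chosen strategically.

In other formation games, routing, network distance, or having a contact near each target is part of the objective [2, 4, 8, 10, 13]. The rewiring process of Clauset and Moore [5] is also driven by routing. DRB players have no such objective. To our knowledge, their equilibria have not been analyzed when the dimension depends on scale. Our routing bounds build on Kleinberg's phase argument [11], and our trees of prescribed growth are a standard Vicsek-type construction (compare Barlow [3]).

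## 2. The DRB Game on General Worlds

### 2.1 Game Formulation

Fix integers $g\ge2$ and $R\ge3$. Let $\gamma=1/g$ and $\Sigma=\{0,\gamma,2\gamma,\dots,R\}$. This is the strategy set of [18] with a cap, as in the simulations there.

**Worlds.** A *world* is a connected graph with $N$ nodes, diameter $n$ and graph distance $d$. Let $B_u(\ell)$ count the nodes within distance $\ell$ of $u$, including $u$. The world has *dimension in $[k_1,k_2]$* if, for a constant $A$ and every $u$, we have $B_u(1)\le A$ and
$$A^{-1}(\ell'/\ell)^{k_1}\le \frac{B_u(\ell')}{B_u(\ell)}\le A(\ell'/\ell)^{k_2}\qquad(1\le\ell\le\ell'\le n).\tag{1}$$
All our worlds have dimension in $[1,R]$. A world is

- *narrow* if it has dimension in $[k-1,k]$ for some $k\in\Sigma$ with $k\ge2$;
- *thick* if it is narrow and $N\ge n^{k-1+\varepsilon}$ for a constant $\varepsilon>0$;
- *uniform* if $B_u(\ell)\le AB_v(\ell)$ for all $u,v,\ell$.

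Every statement concerns sufficiently large $n$, with the constants fixed. Logarithms are binary, and $L=\log n$.

**Payoffs.** Put
$$c_u(r)=\sum_{v\ne u}d(u,v)^{-r},\qquad f_u(\ell,r)=\frac{\ell^{-r}}{c_u(r)},\qquad F_u(\ell)=\max_{r\in\Sigma}f_u(\ell,r).$$
A node $u$ playing $r$ draws one directed link, which ends at $v$ with probability $f_u(d(u,v),r)$. Its mean link length is $D_u(r)=c_u(r-1)/c_u(r)$.

In a mixed profile $\sigma$ the nodes draw their exponents and links independently. Node $u$ *uses* $r$ if $\sigma_u(r)>0$. Write $\bar f_u(\ell)=\mathbb E_{r\sim\sigma_u}f_u(\ell,r)$ and $p_u(v)=\bar f_u(d(u,v))$. The expected DRB payoff of exponent $r$ is
$$\pi_u(r)=D_u(r)^{\alpha_u}\sum_{v\ne u}f_u(d(u,v),r)\,p_v(u),\qquad\alpha_u>0.$$
A Nash equilibrium is *active* if some node gives probability at least $1/2$ to positive exponents.

**Routing.** A decentralized algorithm knows the world, the target and $\sigma$. It learns a node's link on visiting that node, and moves along edges and links. Let $T(\sigma)$ be the infimum, over these algorithms, of the expected delivery time for the worst source and target. Let $\mathrm{OPT}=\inf_\sigma T(\sigma)$. We call $\sigma$ *navigable* if $T(\sigma)\le L^{O(1)}$.

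For each $u\ne t$, fix in advance a neighbor of $u$ that is closer to $t$. Following these neighbors gives the *local route* to $t$. *Greedy routing* takes the link if it ends strictly closer to $t$ than this neighbor, and otherwise moves to the neighbor. Its worst expected delivery time is $T_{\rm gr}(\sigma)$.

### 2.2 Diversity of Tastes

The *taste* of $u$ is $\theta_u=\alpha_u/(1+\alpha_u)$, and its *scale* is $\ell_u=n^{\theta_u}$. A *slack* is an integer function $\Lambda(n)$ with $L\le\Lambda\le n^{o(1)}$. Given a slack, $X\lesssim Y$ means $X\le\Lambda^CY$, where $C$ depends only on the fixed constants. We write $X\approx Y$ if both $X\lesssim Y$ and $Y\lesssim X$.

A *stretch* consists of the first $\Lambda$ nodes after $u$ on the local route from $u$ to some $t$ with $d(u,t)\ge\Lambda$. A *homebody* is a node with $\ell_u\le\Lambda$.

**Definition 2.1.** Tastes are *$\Lambda$-diverse* if, for every $\ell\in[1,n]$, every stretch contains a node $u$ with $\ell/\Lambda\le\ell_u\le\Lambda\ell$. They are *$\Lambda$-grounded* if every node has a homebody other than itself within distance $\Lambda$.

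Every node has a local route of length at least $n/2$, so diverse tastes are grounded. The following lemma is proved in Appendix A.

**Lemma 2.2.** *Draw the tastes independently from a fixed law $\mu$ on $(0,1)$, and take its support in $[0,1]$. With probability $1-o(1)$ the tastes are:*

*(a) $\lceil L^2\rceil$-diverse, if $\mu$ has a density bounded below by a positive constant;*

*(b) $\Lambda$-diverse for some slack $\Lambda$, if the support is $[0,1]$;*

*(c) $\Lambda$-grounded for some slack $\Lambda$, if the support contains $0$.*

## 3. Properties of the Game

### 3.1 Equilibrium Existence and Structure

Define
$$\Phi_u(r)=\frac{c_u(r-1)^{\theta_u}}{c_u(r)},\qquad Q_u(r)=\sum_{v\ne u}d(u,v)^{-r}p_v(u).$$
Then
$$\pi_u(r)=D_u(r)^{\alpha_u}\frac{Q_u(r)}{c_u(r)},\qquad \pi_u(r)^{1-\theta_u}=\Phi_u(r)\,Q_u(r)^{1-\theta_u}.\tag{2}$$
The other players enter only through $Q_u$. Our first theorem shows that this factor hardly matters in an active equilibrium.

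**Theorem 3.1.** *In any world with $\Lambda$-grounded tastes, an active equilibrium exists. In every active equilibrium, each exponent $r$ used by a node $u$ satisfies $\Phi_u(r)\gtrsim\max_{s\in\Sigma}\Phi_u(s)$.*

*Proof (Sketch).* Positive exponents spread from one homebody to the next. Let $\kappa=\min_vQ_v(R)$. A best-responding homebody supplies each nearby node with at least about $\kappa^{1-\gamma/R}$. This forces $\kappa\gtrsim1$, and then $Q_u(r)\approx1$ everywhere. Appendix B gives the full proof. ∎

### 3.2 The Scale Served by a Player

For a narrow world, put
$$K=\begin{cases}\Lambda&\text{if the world is thick,}\\ 2^{\sqrt{L\log\Lambda}}&\text{otherwise.}\end{cases}$$

**Theorem 3.2.** *In a narrow world with $\Lambda$-grounded tastes, each exponent $r$ used by a node $u$ in an active equilibrium satisfies*
$$f_u(\ell_u,r)\ge K^{-O(1)}F_u(\ell_u).$$

*Proof (Sketch).* For $r\le k$, narrowness gives $\Phi_u(r)\approx(Nn)^{\theta_u}f_u(\ell_u,r)$, so Theorem 3.1 applies. Only nodes with $\ell_u\le K^{O(1)}$ can use an exponent above $k$. See Appendix C. ∎

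## 4. Quality of Equilibria

We measure an equilibrium by its delivery time, which appears in no player's payoff. The first bound allows growth to differ from place to place.

**Theorem 4.1.** *In a narrow world with $\Lambda$-diverse tastes, every active equilibrium $\sigma$ has $T(\sigma)\le K^{O(1)}\,\mathrm{OPT}^8$.*

*Proof (Sketch).* We run the planner's algorithm, and produce each link it needs by rejection sampling from the links of nearby nodes of suitable taste. See Appendix D. ∎

For uniform worlds we obtain a price of anarchy, and greedy routing suffices.

**Theorem 4.2.** *In a uniform narrow world with $\Lambda$-diverse tastes, every active equilibrium $\sigma$ has $T_{\rm gr}(\sigma)\le K^{O(1)}\,\mathrm{OPT}$.*

*Proof (Sketch).* At each distance from the target, the geometry limits the expected progress per step of any algorithm under any profile. Greedy routing frequently meets nodes that nearly attain this limit. See Appendix E. ∎

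Lemma 2.2(a) now gives our main conclusion.

**Corollary 4.3.** *Draw the tastes independently from a density bounded below on $(0,1)$. With probability $1-o(1)$, active equilibria exist and the following hold for all of them.*

*(a) In a thick world, they are navigable if any profile is.*

*(b) In a uniform thick world, $T_{\rm gr}\le L^{O(1)}\,\mathrm{OPT}$.*

*(c) In a uniform narrow world, $T_{\rm gr}\le2^{O(\sqrt{L\log L})}\,\mathrm{OPT}$.*

For fine strategy sets, (c) is tight up to the constant in the exponent, and thickness cannot be omitted from (a) or (b).

**Theorem 4.4.** *Let $\gamma\le1/(4R+16)$. Consider a two-dimensional torus of diameter $n$ whose short side is $h=\lceil2^{\sqrt{L\log L}/4}\rceil$, with $\lceil L^2\rceil$-diverse tastes. Then $\mathrm{OPT}\le L^{O(1)}$, but every active equilibrium has $T(\sigma)\ge2^{\Omega(\sqrt{L\log L})}$.*

*Proof (Sketch).* Routing below distance $h$ needs exponent $2$. Nodes of large scale prefer $1$, and the others prefer $2+\gamma$, which saves a factor $\log h$ in the normalization. See Appendix F. ∎

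## 5. Limits of the Mechanism

In this section tastes are drawn independently from a fixed law $\mu$, and statements about equilibria hold with probability $1-o(1)$. Each lower bound identifies an exponent that routing needs and no player uses. The proofs are in Appendix G.

If $\mu$ has full support, Lemma 2.2(b) and Theorem 4.2 give a loss of $n^{o(1)}$ in every uniform narrow world. No other law has this guarantee.

**Theorem 5.1.** *If the support of $\mu$ is not $[0,1]$, there are uniform thick worlds of dimension in $[1,2]$ with $\mathrm{OPT}\le L^{O(1)}$ in which every active equilibrium has $T(\sigma)\ge n^{\Omega(1)}$.*

This includes every population with a common constant $\alpha$. Next, the window cannot be widened by even one step of the strategy set.

**Theorem 5.2.** *Let $\mu$ have support $[0,1]$. There are uniform worlds of dimension in $[1,2+\gamma]$ with $\mathrm{OPT}\le L^{O(1)}$ in which every active equilibrium has $T(\sigma)\ge n^{\Omega(1)}$.*

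On rectangular tori, the outcome depends on whether the logarithms of the sides form a log-concave sequence.

**Theorem 5.3.** *Let $\mu$ have support $[0,1]$. Fix an integer $k$ with $2\le k\le R$, and numbers $1=a_1>\dots>a_k>0$. A $k$-dimensional torus with sides $\Theta(n^{a_1}),\dots,\Theta(n^{a_k})$ has $\mathrm{OPT}\le L^{O(1)}$. Moreover:*

*(a) if $a_j^2>a_{j-1}a_{j+1}$ for all $1<j<k$, every active equilibrium has $T_{\rm gr}(\sigma)\le L^{O(1)}$;*

*(b) if $a_j^2<a_{j-1}a_{j+1}$ for some $1<j<k$, every active equilibrium has $T(\sigma)\ge n^{\Omega(1)}$.*

## 6. Discussion and Future Work

On a grid, the DRB game makes players of different tastes behave alike. In a narrow world it assigns each of them a scale, and agreement on the grid arises because one exponent is nearly best at all scales. Once the dimension varies, navigability can depend on the very differences in taste that the grid conceals.

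Several points remain open. We prove existence only in mixed strategies, and we do not classify inactive equilibria. The algorithm of Theorem 4.1 is not greedy and knows the mixed profile. We have not optimized its exponent $8$ or the powers of $\log n$, so our bounds make no numerical prediction for networks of realistic size. Theorem 5.3 does not cover sequences that are log-concave with an equality. Finally, (1) excludes abrupt changes of density, such as a large city at the end of a single road.

## References

1. D. Achlioptas and P. Siminelakis. Navigability is a robust property. arXiv:1501.04931, 2015.
2. S. Alamdari. Small-world formation via local information. arXiv:2301.00849, 2023.
3. M. T. Barlow. Which values of the volume growth and escape time exponent are possible for a graph? *Rev. Mat. Iberoamericana* 20, 2004.
4. J. Berger, T. Friedrich, P. Lenzner, P. Machaira and J. Ruff. Strategic network creation for enabling greedy routing. arXiv:2403.15307, 2024.
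5. A. Clauset and C. Moore. How do networks become navigable? arXiv:cond-mat/0309415, 2003.
6. J. M. Campuzano, J. P. Bagrow and D. ben-Avraham. Kleinberg navigation on anisotropic lattices. arXiv:0805.0807, 2008.
7. P. Duchon, N. Hanusse, E. Lebhar and N. Schabanel. Could any graph be turned into a small-world? *Theoret. Comput. Sci.* 355, 2006.
8. E. Even-Dar and M. Kearns. A small world threshold for economic network formation. *Advances in Neural Information Processing Systems* 19, 2007.
9. O. Gila, M. T. Goodrich, A. M. Illickan and V. Sridhar. Fast geographic routing in fixed-growth graphs. arXiv:2502.03663, 2025.
10. A. Gulyás, J. Bíró, A. Kőrösi, G. Rétvári and D. Krioukov. Navigable networks as Nash equilibria of navigation games. *Nature Communications* 6, 2015.
11. J. Kleinberg. The small-world phenomenon: an algorithmic perspective. *STOC*, 2000.
12. R. Kumar, D. Liben-Nowell and A. Tomkins. Navigating low-dimensional and hierarchical population networks. *ESA*, 2006.
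13. P. Lenzner and P. Machaira. Greedy routing reachability games. arXiv:2601.23126, 2026.
14. D. Liben-Nowell, J. Novak, R. Kumar, P. Raghavan and A. Tomkins. Geographic routing in social networks. *PNAS* 102, 2005.
15. S. Milgram. The small world problem. *Psychology Today*, 1967.
16. J. Nash. Non-cooperative games. *Ann. of Math.* 54, 1951.
17. A. Slivkins. Distance estimation and object location via rings of neighbors. *PODC*, 2005.
18. Z. Yang and W. Chen. A game theoretic model for the formation of navigable small-world networks — the tradeoff between distance and reciprocity. *ACM Trans. Internet Technol.*, 2018. arXiv:1411.4097.

## Appendix A: Commonly Used Estimates

The functions $c_u(r)$ and $Q_u(r)$ are nonincreasing in $r$, and $c_u(r)\ge1$. Also $1\le D_u(r)\le n$ and $N\le A^2n^R$. For $\lambda\ge1$ and $r\in\Sigma$,
$$\lambda^{-R}f_u(\ell,r)\le f_u(\lambda\ell,r)\le f_u(\ell,r),\tag{3}$$
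and the same holds for $\bar f_u$ and $F_u$.

**Lemma A.1.** *In a world of dimension in $[k_1,k_2]$, for every node $u$, every slack and every $r\in[-1,R]$:*

*(a) $B_u(\ell)f_u(\ell,r)\le2$ if $r\ge0$ and $1\le\ell\le n$;*

*(b) $c_u(r)\approx\max_{1\le\ell\le n}B_u(\ell)\ell^{-r}$, and in particular $c_u(r)\gtrsim Nn^{-r}$;*

*(c) $c_u(r)\approx Nn^{-r}$ if $r\le k_1$, and $c_u(r)\approx1$ if $r\ge k_2$;*

*(d) $Q_u(0)=O(L)$ in every profile.*

*Proof.* For $r\ge0$ we have $c_u(r)\ge(B_u(\ell)-1)\ell^{-r}\ge B_u(\ell)\ell^{-r}/2$. This proves (a) and the lower bound in (b). For $r<0$, the lower bound holds because (1) puts at least half the nodes beyond distance $n/(2A)$. The upper bound follows by summing over $O(L)$ dyadic shells. Part (c) follows from (b) and (1).

For (d), write $d=d(u,v)$. Since $B_u(d)\le B_v(2d)=O(B_v(d))$, part (a) gives $p_v(u)=O(1/B_u(d))$. This is $O(1/i)$ when $v$ is the $i$-th closest node to $u$. The sum is $O(\log N)=O(L)$. ∎

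**Proof of Lemma 2.2.** Divide $[0,1]$ into $J=\lceil L/\log\Lambda\rceil$ equal intervals, and let $\nu$ be their least $\mu$-mass. Tastes are diverse if every stretch has a taste in every interval. There are at most $N^2$ stretches, so this fails with probability at most $N^2Je^{-\Lambda\nu}$.

In (a), $\Lambda\nu=\Omega(L\log L)$, which suffices. In (b), take $\Lambda=\lceil n^\eta\rceil$ with $\eta>0$ fixed. Then $J$ is bounded and $\nu$ is bounded below, so the failure probability tends to zero. It still does if $\eta$ tends to zero slowly enough. For (c), apply this argument to the first interval only. ∎

## Appendix B: Proof of Theorem 3.1

A homebody has $\theta_u\le1/2$, hence $\alpha_u\le2\theta_u$ and
$$1\le D_u(r)^{\alpha_u}\le\Lambda^2.\tag{4}$$

**Claim.** *Suppose $w$ gives probability at least $1/2$ to positive exponents. Then every homebody $u\ne w$ within distance $3\Lambda$ of $w$ strictly prefers $R$ to $0$.*

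Indeed, (4) and Lemma A.1(d) give $\pi_u(0)\le\Lambda^2Q_u(0)/(N-1)\lesssim1/N$. Counting only reciprocity from $w$ and using Lemma A.1(c),
$$\pi_u(R)\ge\frac{(3\Lambda)^{-2R}}{2c_u(R)c_w(\gamma)}\gtrsim\frac{n^\gamma}{N}.$$
The claim follows because $\Lambda=n^{o(1)}$.

**Existence.** Forbid exponent $0$ to the homebodies. Every finite game has a mixed equilibrium [16], so this restricted game has one. Each homebody has another within distance $\Lambda$, so by the claim it would not gain from $0$. The profile is therefore an active equilibrium of the original game.

**Structure.** Fix an active equilibrium. By the claim, some homebody uses only positive exponents. Any two homebodies are joined by a chain of homebodies with consecutive distances at most $2\Lambda+1$: take a path between them, and choose a homebody near each of its nodes. By the claim again, all homebodies use only positive exponents.

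Let $\kappa=\min_vQ_v(R)>0$, and let a homebody $u$ use $r$. Since $r\ge\gamma$, Hölder's inequality and Lemma A.1(d) give
$$Q_u(r)\le Q_u(\gamma)\le Q_u(0)^{1-\gamma/R}Q_u(R)^{\gamma/R}\lesssim Q_u(R)^{\gamma/R}.$$
Since $r$ is a best response, (4) gives
$$\Lambda^2\frac{Q_u(r)}{c_u(r)}\ge\frac{Q_u(R)}{c_u(R)}\gtrsim Q_u(R).$$
Combining the two bounds,
$$1/c_u(r)\gtrsim Q_u(R)^{1-\gamma/R}\ge\kappa^{1-\gamma/R}.\tag{5}$$

Choose $v$ with $Q_v(R)=\kappa$, and a homebody $u\ne v$ within distance $\Lambda$ of it. Then
$$\kappa\ge\Lambda^{-R}p_u(v)\ge\Lambda^{-2R}\,\mathbb E_{r\sim\sigma_u}[1/c_u(r)]\gtrsim\kappa^{1-\gamma/R}.$$
Hence $\kappa\gtrsim1$. For all $u$ and $r\in\Sigma$ we have $\kappa\le Q_u(r)\le Q_u(0)$, so $Q_u(r)\approx1$. The theorem now follows from (2). ∎

## Appendix C: Proof of Theorem 3.2

Fix $u$ and omit it from $c,f,\Phi,\theta$. By Lemma A.1(b,c), $c(s-1)\gtrsim Nn^{1-s}$ for all $s\in\Sigma$, and the two sides are $\approx$ when $s\le k$. Therefore
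$$\Phi(s)\gtrsim(Nn)^\theta f(n^\theta,s),\qquad\text{with }\approx\text{ when }s\le k.$$
If $u$ uses $r\le k$, Theorem 3.1 gives $f(n^\theta,r)\gtrsim f(n^\theta,s)$ for all $s\in\Sigma$, as required.

Suppose $u$ uses $r\ge k+\gamma$. Put $X=c(k-1)\approx Nn^{1-k}$. By Hölder's inequality and $c(k)\approx1$,
$$\Phi(r)\le c(k-1+\gamma)^\theta\le\big(X^{1-\gamma}c(k)^\gamma\big)^\theta\lesssim X^{(1-\gamma)\theta}.$$
On the other hand $\Phi(r)\gtrsim\Phi(k)\approx X^\theta$. Hence $X^\theta\lesssim1$ and $\Phi(r)\lesssim1$.

In a thick world $X\gtrsim n^\varepsilon$, so $n^\theta\lesssim1$. In any narrow world,
$$1\gtrsim\Phi(r)\gtrsim\Phi(k-1)\approx(nX)^\theta/X,$$
so $n^\theta\lesssim X$ and $n^{\theta^2}\lesssim X^\theta\lesssim1$. Thus $\theta^2L=O(\log\Lambda)$, that is, $\theta L=O(\sqrt{L\log\Lambda})$.

In both cases $n^\theta\le K^{O(1)}$. So $f(n^\theta,r)\ge n^{-\theta R}/c(k)\ge K^{-O(1)}$, while $F_u(n^\theta)\le1$. ∎

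## Appendix D: Proof of Theorem 4.1

Say that $y$ *serves* $\ell$ if $\bar f_y(\ell)\ge F_y(\ell)/\Lambda$. A profile is *$\Lambda$-complete* if, for each $\ell\in[1,n]$, every stretch contains a node serving $\ell$.

By Theorem 3.2 and (3), an active equilibrium in a narrow world with diverse tastes is complete for a larger slack $\lceil K^C\rceil$. It therefore suffices to prove the following.

**Lemma D.1.** *In a narrow world, a $\Lambda$-complete profile $\sigma$ has $T(\sigma)\lesssim\mathrm{OPT}^8$.*

*Proof.* Choose a profile $\sigma^*$, with link probabilities $p^*$, and an algorithm $\mathcal A$ whose worst expected time under $\sigma^*$ is at most $2\,\mathrm{OPT}$. From any source, $\mathcal A$ finishes within $M=\lceil8\,\mathrm{OPT}\rceil$ steps with probability at least $3/4$. Let $H\le n/2$ be a positive integer, chosen below.

**Comparing nearby nodes.** Let $d(u,y)\le H$. For $\ell\ge H$ we have $B_y(\ell)\le B_u(2\ell)=O(B_u(\ell))$. For $\ell\le H$, applying (1) on $[1,\ell]$ and on $[\ell,H]$ gives
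$$B_y(\ell)/B_u(\ell)=O(\min\{\ell,H/\ell\})=O(\sqrt H).$$
By Lemma A.1(b), $c_y(r)\lesssim\sqrt H\,c_u(r)$. Hence $F_y(\ell)\gtrsim F_u(\ell)/\sqrt H$ for all $\ell$.

For $j\ge0$ with $2^jH<n$, let $W_j=\{w:2^jH<d(u,w)\le2^{j+1}H\}$. There are at most $L+1$ such shells. A *helper* for $(u,j)$ is a node within distance $H$ of $u$ that serves $2^jH$. The local route from $u$ to a farthest node supplies at least $\lfloor H/\Lambda\rfloor$ helpers.

For a helper $y$ and $w\in W_j$ we have $1\le d(y,w)\le3\cdot2^jH$ and $p_u^*(w)\le F_u(2^jH)$. So (3) gives
$$p_y(w)\ge p^*_u(w)/Z,\qquad Z=\Lambda^C\sqrt H,\tag{6}$$
with $C$ independent of $H$.

**Sampling a link of $\sigma^*$.** Let $\nu_j=p^*_u(W_j)$ and $J=\lceil4M(L+1)Z\rceil$. Using private randomness, choose shell $j$ with probability $\nu_j$, and otherwise choose the ball of radius $H$ around $u$.

If the ball is chosen, draw the endpoint privately from the conditional law. It can be reached by walking.

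If shell $j$ is chosen, inspect up to $J$ previously uninspected helpers in a fixed order, walking to each and back. If the link of helper $y$ ends at $w\in W_j$, accept it with probability $p^*_u(w)/(Zp_y(w))$, which is at most one by (6). Reject links ending elsewhere. We ignore links seen merely in passing, so each inspected link is independent of all earlier decisions.

Each inspection succeeds with probability $\nu_j/Z$, and an accepted endpoint has law $p^*_u$ conditioned on $W_j$. The procedure fails with probability
$$\sum_j\nu_j(1-\nu_j/Z)^J\le(L+1)Z/J\le\frac1{4M}.$$
If we replaced a failure by a private draw from the chosen shell, the output would have law exactly $p_u^*$. When there is no failure, the output can be reached from $u$ in at most $H+1$ steps.

**Routing.** A *run* simulates $\mathcal A$ from the current node for at most $M$ steps. It samples a node's link on the first visit in that run, and aborts if sampling fails. Given the past, a run reaches the target with probability at least $3/4-1/4=1/2$. We make up to $\lceil L\rceil$ runs, and walk to the target if all fail.

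There are at most $\lceil L\rceil MJ\le\Lambda^{C'}\mathrm{OPT}^2\sqrt H$ inspections. Choose $H=\lceil\Lambda^{2C'+4}\mathrm{OPT}^4\rceil$. Their number is then at most $H/\Lambda^2$, so helpers never run out. Each inspection or simulated step costs at most $2H$, and the final walk has expected cost at most $n2^{-L}=1$. The total is $O(H^2)\lesssim\mathrm{OPT}^8$. If this $H$ exceeds $n/2$, walking from the start costs at most $2H$. ∎

## Appendix E: Proof of Theorem 4.2

For nonempty $S\subseteq\Sigma$, define
$$m_S(\ell)=\min_u\max_{r\in S}B_u(\ell)f_u(\ell,r),\qquad s_S(x)=\max\Big\{1,\sup_{1\le\ell\le x}\ell\,m_S(\ell)\Big\},\qquad\tau_S=\sup_{1\le x\le n}\frac{x}{s_S(x)}.$$
By Lemma A.1(a), $m_S\le2$, so $\tau_S\ge1/2$. Active equilibria are complete by Appendix D, so the theorem follows from the next two lemmas with $S=\Sigma$.

**Lemma E.1.** *In a uniform world, a profile using only exponents in $S$ has $T(\sigma)\ge\tau_S/L^{O(1)}$.*

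*Proof.* Use slack $\lceil L\rceil$. Uniformity and Lemma A.1(b) give $B_v(\ell)\bar f_u(\ell)\lesssim m_S(\ell)$ for all $u,v$. Fix $x\in[1,n]$, and a source and target $t$ at distance $\lfloor x\rfloor$. Let $Y$ be the least distance to $t$ among visited nodes and endpoints of revealed links. Each step reveals the current node's link, if it is new, and then makes a move.

The move lowers $Y$ by at most one. Before a link $u\to w$ is revealed, $Y\le\min\{x,d(u,t)\}$. So the link lowers $Y$ by at most $\min\{d(u,w),x\}$, and only if $d(w,t)\le x$. Given the past, its expected contribution is at most
$$\sum_{w:\,1\le d(u,w)\le x}d(u,w)\,p_u(w)+xB_t(x)\bar f_u(x)\lesssim s_S(x),$$
where the sum is bounded over dyadic shells using (3). As $Y$ must fall from $\lfloor x\rfloor$ to $0$, the expected number of steps is $\gtrsim x/s_S(x)$. ∎

**Lemma E.2.** *In any world, a $\Lambda$-complete profile has $T_{\rm gr}(\sigma)\lesssim\tau_\Sigma$.*

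*Proof.* Greedy routing never revisits a node, so it is a Markov chain. Fix the target $t$ and $\ell\in[1,n]$. Call a node *good* if it serves $\ell$ or lies within distance $\Lambda$ of $t$.

**Reaching a good node.** Let $w^+$ be the first good node on the local route from $w$, possibly $w$ itself. By completeness, $d(w,w^+)\le\Lambda$. At node $y$, greedy routing takes the link exactly when it ends in
$$E_y=\{w:d(w,t)\le d(y,t)-2\}.$$
The map $w\mapsto w^+$ sends $E_y$ into itself and is at most $A^2\Lambda^R$-to-one. By (3), $p_y(w^+)\ge(1+\Lambda)^{-R}p_y(w)$ for $w\in E_y$. Thus, given that the link of $y$ is taken, it ends at a good node with probability at least $\beta=A^{-2}(1+\Lambda)^{-2R}$.

From any node $v$, the chain either follows the local route to $v^+$ or takes a link before arriving there. So it meets a good node within $\Lambda$ steps with probability at least $\beta\gtrsim1$.

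**Making progress.** Let $y$ serve $\ell$, with $d(y,t)>\ell$. Let $z$ lie $\lceil\ell/2\rceil$ steps along its local route. Every node within $\ell/4$ of $z$ is at least $\ell/4$ closer to $t$ than $y$ is, and lies within $2\ell$ of $y$. By (1) there are $\Omega(B_z(2\ell))=\Omega(B_y(\ell))$ such nodes. So the step from $y$ gains at least $\ell/4$ with probability $\gtrsim B_y(\ell)F_y(\ell)\ge m_\Sigma(\ell)$.

**Phases.** Consider the phase in which the distance to $t$ lies in $(x,2x]$, where $x=2^i\Lambda<n$. If $s_\Sigma(x)=1$, it lasts at most $x\le\tau_\Sigma$ steps. Otherwise choose $\ell\le x$ with $\ell\,m_\Sigma(\ell)\ge s_\Sigma(x)/2$.

Given the past, a block of $\Lambda+1$ steps ends the phase or gains $\ell/4$ with probability $\gtrsim m_\Sigma(\ell)$. At most $\lceil4x/\ell\rceil$ such successes are needed. The expected length of the phase is therefore $\lesssim x/s_\Sigma(x)\le\tau_\Sigma$. There are $O(L)$ phases, followed by at most $\Lambda$ steps. ∎

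## Appendix F: Proof of Theorem 4.4

Call a world *concave* if $B_u(\ell)=\Theta(W(\ell))$ for all $u$ and $\ell\in[1,n]$, where $\log W$ is a concave, piecewise linear function of $\log\ell$ with slopes in $\Sigma\cap[1,R]$. Such a world is uniform.

**Lemma F.1.** *In a concave world, let $[\ell_1,\ell_2]$ be a piece of slope $\delta$.*

*(a) On this piece $B_u(\ell)f_u(\ell,\delta)\ge L^{-O(1)}$. Moreover $\tau_\Sigma$ and $\mathrm{OPT}$ are at most $L^{O(1)}$.*

*(b) If no node uses $\delta$ in $\sigma$, then $T(\sigma)\ge(\ell_2/\ell_1)^{\gamma/2}/L^{O(1)}$.*

*Proof.* (a) By concavity, $W(\ell)\ell^{-\delta}$ is maximal throughout the piece, so Lemma A.1(b) gives the first bound. Applying it to all pieces gives $m_\Sigma\ge L^{-O(1)}$, hence $\tau_\Sigma\le L^{O(1)}$. The profile in which everyone mixes uniformly over $\Sigma$ is $\lceil L\rceil$-complete, so Lemma E.2 bounds $\mathrm{OPT}$.

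(b) Let $S=\Sigma\setminus\{\delta\}$ and $x=\sqrt{\ell_1\ell_2}$. Use $c_u(r)\ge B_u(\ell_i)\ell_i^{-r}/2$, with $i=1$ if $r>\delta$ and $i=2$ if $r<\delta$. For $\ell_1\le\ell\le x$ this gives
$$m_S(\ell)=O\big((\ell_1/\ell)^\gamma+(\ell/\ell_2)^\gamma\big)=O\big((\ell_1/\ell)^\gamma\big).$$
For $\ell<\ell_1$ we have $\ell\,m_S(\ell)\le2\ell_1$. Hence $s_S(x)=O(x(\ell_1/x)^\gamma)$, and Lemma E.1 applies. ∎

The torus of Theorem 4.4 is concave, with $W(\ell)=\ell\min\{\ell,h\}$. By Lemma F.1 it suffices to show that no node uses $2$ in an active equilibrium. Take $\Lambda=\lceil L^2\rceil$. Direct summation gives
$$c(0)\approx nh,\quad c(1)\approx h,\quad c(2-\gamma)=\Omega(h^\gamma),\quad c(2)=\Theta(\log h),\quad c(2+\gamma)=\Theta(1).$$

Suppose $u$ uses $2$. By Theorem 3.1, $n^{\theta_u}/h\approx\Phi_u(1)/\Phi_u(2)\lesssim1$. Hence $\alpha_u\le(1+o(1))(\log h)/L$. Since $D_u(2)\lesssim h$,
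$$D_u(2)^{\alpha_u}\le2^{(1+o(1))(\log h)^2/L}=L^{1/16+o(1)}.$$

By (5) and $\kappa\gtrsim1$, a homebody uses only exponents with $c(r)\lesssim1$. Here this forces $r\ge2$, so $c(r)=O(L)$. A homebody within distance $\Lambda$ of $u$ therefore gives $Q_u(2)=\Omega(L^{-2R-5})$.

By Lemma A.1(d), nodes beyond distance $L^{R+4}$ contribute only $O(L^{-2R-7})$ to $Q_u(2)$. At least half of $Q_u(2)$ thus comes from closer nodes, and
$$Q_u(2+\gamma)\ge\tfrac12L^{-\gamma(R+4)}Q_u(2)\ge\tfrac12L^{-1/4}Q_u(2).$$
By (2),
$$\frac{\pi_u(2+\gamma)}{\pi_u(2)}\ge L^{-1/16-o(1)}\cdot L^{-1/4}\cdot\Omega(\log h)\ge L^{3/16-o(1)}>1.$$
This contradicts the assumption that $2$ is a best response. ∎

## Appendix G: Proofs of Theorems 5.1–5.3

A *shape* is a fixed concave, piecewise linear function $\psi$ on $[0,1]$, with $\psi(0)=0$ and slopes in $\Sigma\cap[1,R]$. A world has shape $\psi$ if $B_u(n^\xi)=\Theta(n^{\psi(\xi)})$ uniformly in $u$ and $\xi$. It is then concave, and its dimension lies between the extreme slopes.

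**Every shape occurs.** Let $n=2^M$, $e_i=\lfloor M\psi(i/M)\rfloor$ and $b_i=2^{e_i-e_{i-1}}\in[2,2^{R+1}]$. Let $G_0$ be an edge whose endpoints are its *terminals*. Form $G_i$ from $b_i$ copies of $G_{i-1}$ by merging one terminal of each into a single node. The remaining terminals of two of the copies become the terminals of $G_i$.

By induction, $G_i$ is a tree of bounded degree with $2^{e_i}$ edges and diameter $2^i$, and its terminals are leaves at distance $2^i$. Each copy of $G_i$ meets the rest of $G_M$ only at its terminals. A ball of radius $2^i$ contains a copy through its center, and lies within that copy and the boundedly many copies touching it. Its size is thus $\Theta(2^{e_i})$, so $G_M$ has shape $\psi$.

**Payoffs in a world of shape $\psi$.** Put
$$\phi(r)=\max_{0\le\xi\le1}(\psi(\xi)-r\xi),\qquad U_\theta(r)=\theta\phi(r-1)-\phi(r).$$
By Lemma A.1(b), $\Phi_u(r)=n^{U_{\theta_u}(r)+o(1)}$ uniformly. When $0$ is in the support of $\mu$, Lemma 2.2(c) and Theorem 3.1 give:

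$(\ast)$ *In an active equilibrium, every exponent used by $u$ maximizes $U_{\theta_u}$ over $\Sigma$ up to a uniform $o(1)$.*

By Lemma F.1, $\mathrm{OPT}\le L^{O(1)}$ in these worlds. For each lower bound it remains to find a slope of $\psi$ that no node uses.

**Proof of Theorem 5.1.** First suppose that $0$ is outside the support, so all tastes are at least some $b>0$. Fix $0<a<b$. Give $\psi$ slope $2$ on $[0,a]$ and slope $1$ on $[a,1]$. Then $U_\theta(1)-U_\theta(2)=\theta-a\ge b-a$. In every profile $Q_u(1)\ge Q_u(2)>0$, so (2) gives $\pi_u(1)>\pi_u(2)$. No equilibrium uses $2$.

Now suppose that $0$ is in the support. Choose $0<a<b<1$ with $[a,b]$ disjoint from the support. Give $\psi$ slopes $2,\,1+\gamma,\,1$, with breakpoints $a$ and $b$. For $r\le2$ we have $\phi(r-1)=\psi(1)+1-r$, and so
$$U_\theta(2)-U_\theta(1+\gamma)=(1-\gamma)(a-\theta),\qquad U_\theta(1)-U_\theta(1+\gamma)=\gamma(\theta-b).$$
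The support is closed, so on it the larger difference is bounded below by a positive constant. By $(\ast)$, no node uses $1+\gamma$. Both worlds are thick because $\psi(1)>1$. ∎

**Proof of Theorem 5.2.** Give $\psi$ slopes $2+\gamma,\,2,\,1$, with breakpoints $1/3$ and $1/2$. Then $\phi(2+\gamma)=0$, $\phi(r)=\gamma/3+(2-r)/2$ on $[1,2]$, and $\phi(0)=\phi(1)+1$. Hence
$$U_\theta(2+\gamma)-U_\theta(2)=\gamma\Big(\frac13-\frac\theta2\Big),\qquad U_\theta(1)-U_\theta(2)=\theta-\frac12.$$
The first difference is at least $\gamma/30$ for $\theta\le3/5$. The second is at least $1/10$ for $\theta\ge3/5$. By $(\ast)$, no node uses $2$. ∎

**Proof of Theorem 5.3.** Set $a_0=1$, and $a_j=0$ for $j>k$. The torus has shape $\psi(\xi)=\sum_{j=1}^k\min\{\xi,a_j\}$, with slope $j$ on $[a_{j+1},a_j]$ for $1\le j\le k$. For each integer $j\ge-1$, the slope of $\phi$ on $(j,j+1)$ is $-a_{j+1}$.

Put $\rho_j=a_{j+1}/a_j$ for $0\le j\le k$. On $(j,j+1)$, the slope of $U_\theta$ is
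$$a_{j+1}-\theta a_j=a_j(\rho_j-\theta)\qquad(0\le j\le k),$$
and it is zero for $j>k$.

(a) The hypothesis says that $1=\rho_0>\rho_1>\dots>\rho_k=0$. For $1\le j\le k$, choose a closed interval $I_j\subset(\rho_j,\rho_{j-1})$ of positive length. For $\theta\in I_j$, the unique maximizer of $U_\theta$ over $\Sigma$ is $j$, by a constant margin. By $(\ast)$, nodes with these tastes use only $j$.

Each $I_j$ has positive mass. By a union bound, every stretch of length $\lceil L^2\rceil$ contains a taste in each $I_j$, with probability $1-o(1)$. By Lemmas F.1(a) and A.1(a), every active equilibrium is then complete for a polylogarithmic slack. Lemma E.2 gives $T_{\rm gr}\le L^{O(1)}$.

(b) Here $\rho_j>\rho_{j-1}$, and
$$U_\theta(j+1)-U_\theta(j)=a_j(\rho_j-\theta),\qquad U_\theta(j-1)-U_\theta(j)=a_{j-1}(\theta-\rho_{j-1}).$$
For every $\theta$, one of these differences is at least $a_j(\rho_j-\rho_{j-1})/2>0$. By $(\ast)$, no node uses $j$. ∎
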